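\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dfn}{\triangleq}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Simplified Erasure/List Decoding, One Type at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the threshold erasure/list decoders of Weinberger and Merhav, used with random fixed composition codes of positive rate over a discrete memoryless channel. The threshold is a function of the joint type, continuous on a compact set and $+\infty$ outside it. We give a short derivation of their expressions for the error and list size exponents from one elementary estimate, on the probability that a single joint type contains no codeword. As originally stated, both expressions can fail in boundary cases, and we give examples. We prove that they are always lower bounds, and that they are exact whenever discarding the boundary cases leaves their values unchanged. For every decoder in the class, each expression equals the limit of the true exponent under a vanishing perturbation of the threshold. It is therefore exact if and only if the exponent does not jump under that perturbation.
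\end{abstract}

\section{Introduction}

An erasure/list decoder may return no message, one message, or several. Its performance is measured by the probability that the transmitted message is missing and by the expected number of wrong messages returned. Forney \cite{Forney} found the rule with the best trade-off between the two, and Somekh-Baruch and Merhav \cite{SBM} studied its exact random coding exponents. This rule requires a sum of exponentially many likelihoods. Weinberger and Merhav \cite{WM} replaced the sum by the largest value that a function $h$ takes on the joint types of the competing codewords with the channel output. Their main result \cite[Theorem 2]{WM} gives single-letter expressions for both exponents of such a decoder.\footnote{A revised version of \cite{WM} appeared as \cite{WMj}. All statements about \cite{WM} in this paper refer to the preprint of December 2014.}

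The proof in \cite{WM} studies the distribution of this random maximum. For the error exponent, it invokes the tightness of the truncated union bound \cite[Lemma A.2]{Shulman}. For the list size exponent, it introduces an auxiliary optimization problem for the tail of the score of one competitor, raises the resulting estimate to the power $e^{nR}$ to get a zero-one law, and then inverts the auxiliary problem to reach the constraint in the theorem.

The proof given here needs none of these steps. It only asks whether one given joint type is occupied by a codeword, and answers with
\[
1-Np\le(1-p)^{N}\le e^{-Np}.
\]
One occupied type is enough to cause an error, and one occupied type is enough to remove a wrong message from the list. In the other direction, types whose mutual information exceeds the rate by a fixed margin are all empty with high probability, whatever $h$ is.

The statement of \cite[Theorem 2]{WM} needs a correction. Its proof does not distinguish strict from weak inequalities, or types from arbitrary distributions, and for some continuous thresholds the stated equalities are false. We keep the whole class of decoders, all channels and all positive rates, and prove the following. The two expressions are always lower bounds on the exponents. They are exact if their values do not depend on the boundary cases of the constraints. More precisely, each is exact if and only if the corresponding exponent is continuous under a small unfavorable perturbation of the threshold. For an everywhere finite threshold and a fixed rate, both are exact for all but countably many additive shifts of the threshold.

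The ingredients have a history. The picture of occupied and empty types underlies the type class enumeration method \cite[Section 6.3]{MerhavSP}, \cite{Toolbox}, and Merhav \cite[Section 4]{MerhavTRC} uses it to interpret the largest likelihood among the wrong codewords. We need neither moments nor concentration of the enumerators. The closest argument is that of Tridenski and Zamir \cite[Section VI]{TZ}, who bound the failure probability of a random source code by the probability that one conditional type is empty. They also obtain the error exponent of the scaled maximum likelihood rule for the i.i.d.\ ensemble, and they explicitly allow for exceptional parameter values. Bounding an exponent between a minimum over a constraint set and one over its interior follows the usual form of Sanov's theorem \cite[Section 2.1]{DZ}.

Section \ref{sec:formulation} describes the model and recalls the expressions of \cite{WM}. Section \ref{sec:exponents} states the results, and Section \ref{sec:examples} shows by example why the correction is needed. The proofs are collected in Appendix \ref{sec:proofs}.

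\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation Conventions}

We fix finite alphabets $\mathcal{X}$ and $\mathcal{Y}$, a discrete memoryless channel $W$, and a composition $P_X$. The block length $n$ runs over the integers for which the type class $\mathcal{T}_{P_X}\subseteq\mathcal{X}^n$ is nonempty; in particular, $P_X$ is rational. Let $\cQ$ be the set of distributions on $\mathcal{X}\times\mathcal{Y}$ with $X$-marginal $P_X$. Open sets and interiors are taken relative to $\cQ$, with the $\ell_1$ distance. An \emph{$n$-type} is a member of $\cQ$ whose entries are multiples of $1/n$.

For $Q\in\cQ$, we write $Q_Y$ for its $Y$-marginal and $I(Q)$ for its mutual information, and we set
\[
D(Q)\dfn D(Q_{Y|X}\|W|P_X),\qquad f(Q)\dfn\sum_{x,y}Q(x,y)\log W(y|x).
\]
Logarithms are natural, $0\log0=0$, $[t]_+\dfn\max\{t,0\}$ and $\inf\emptyset\dfn\infty$. The channel may have zeros, so $f$ takes values in $[-\infty,0]$. It is upper semicontinuous, and it is linear on the face of $\cQ$ where it is finite, which is also where $D$ is finite.

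A \emph{pair} will always mean $(\tQ,Q)\in\cQ^2$ with $\tQ_Y=Q_Y$ and $D(\tQ)<\infty$. The pairs form a compact polytope. For nonnegative quantities, $a_n\doteq b_n$ means that for all large $n$ each is at most a fixed polynomial in $n$ times the other, uniformly in the types involved.

\subsection{System Model and Background}

Let $R>0$ and $M=\lceil e^{nR}\rceil$. The codewords $\mathbf{X}_1,\ldots,\mathbf{X}_M$ are independent and uniform on $\mathcal{T}_{P_X}$. One of them, chosen uniformly, is sent over $W$, and $\hQ_m$ denotes the joint type of $\mathbf{X}_m$ with the output.

A decoder $\phi_h$ in the class $\Psi$ of \cite{WM} is specified by a function $h$ that is real and continuous on a compact set $\cG\subseteq\cQ$ and equals $+\infty$ outside it. Such an $h$ is lower semicontinuous. Message $m$ is put on the list if
\begin{equation}
f(\hQ_m)\ge\max_{l\ne m}h(\hQ_l).
\end{equation}
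We say that $Q'$ \emph{blocks} $Q$ if $Q'_Y=Q_Y$ and $h(Q')>f(Q)$. Thus a message is listed exactly when no other codeword has a type that blocks its own.

Let $\overline{P_e}$ be the probability that the transmitted message is not listed, and let $\overline{L}$ be the expected number of wrong messages listed, both averaged over the codebook. As in \cite{WM}, the exponents are
\begin{equation}\label{eq:exponents}
E_e(R,h)\dfn\liminf_{n\to\infty}-\frac1n\log\overline{P_e},\qquad
E_l(R,h)\dfn\liminf_{n\to\infty}-\frac1n\log\overline{L}.
\end{equation}
Define two costs, both continuous on the set of pairs,
\[
J_e(\tQ,Q)\dfn D(\tQ)+[I(Q)-R]_+,\qquad J_l(\tQ,Q)\dfn D(\tQ)+I(Q)-R,
\]
and let
\[
\bV(Q_Y,R)\dfn\max\{h(Q'):Q'\in\cQ,\ Q'_Y=Q_Y,\ I(Q')\le R\}.
\]
The expressions of \cite{WM} are the following infima over pairs:
\begin{align}
F_e(R,h)&\dfn\inf\bigl\{J_e(\tQ,Q):h(Q)\ge f(\tQ)\bigr\},\label{eq:Fe}\\
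F_l(R,h)&\dfn\inf\bigl\{J_l(\tQ,Q):f(Q)\ge\max\{\bV(Q_Y,R),h(\tQ)\}\bigr\}.\label{eq:Fl}
\end{align}
The assertion of \cite[Theorem 2]{WM} is that $E_e=F_e$ and $E_l=F_l$.

A violation of the constraint involving $\bV$ is witnessed by a single type, in the following sense.

\begin{lem}\label{lem:witness}
Let $R>0$ and $\phi_h\in\Psi$. Suppose that $Q_n\to Q$ in $\cQ$ and $f(Q)<\bV(Q_Y,R)$. Then there is $\delta>0$ such that, for all large $n$, some $Q'_n\in\cQ$ with $I(Q'_n)\le R-\delta$ blocks $Q_n$. If the $Q_n$ are $n$-types, the $Q'_n$ can be chosen to be $n$-types.
\end{lem}

\section{Exponents of Threshold Decoders}\label{sec:exponents}

We first say what it means to discard the boundary cases. Call a pair \emph{feasible} if it satisfies the constraint in \eqref{eq:Fl}, that is, if $h\le f(Q)$ on the compact set
\[
\cK(\tQ,R)\dfn\{\tQ\}\cup\{Q'\in\cQ:Q'_Y=\tQ_Y,\ I(Q')\le R\}.
\]
Call it \emph{strictly feasible} if $\sup_{\cO}h<f(Q)$ for some open set $\cO\supseteq\cK(\tQ,R)$. When $h$ is finite everywhere, this just says that the inequality in \eqref{eq:Fl} is strict. In general it also requires $\cK(\tQ,R)$ to lie in the interior of $\cG$. Set
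\begin{align}
F_e^\circ(R,h)&\dfn\inf\bigl\{J_e(\tQ,Q):h(Q)>f(\tQ)\bigr\},\\
F_l^\circ(R,h)&\dfn\inf\bigl\{J_l(\tQ,Q):(\tQ,Q)\text{ is strictly feasible}\bigr\}.
\end{align}

\begin{thm}\label{thm:main}
For every $R>0$ and every $\phi_h\in\Psi$,
\begin{align}
F_e(R,h)&\le E_e(R,h)=F_e^\circ(R,h),\label{eq:main-e}\\
F_l(R,h)&\le E_l(R,h)\le F_l^\circ(R,h).\label{eq:main-l}
\end{align}
In particular, each of \eqref{eq:Fe} and \eqref{eq:Fl} is the exact exponent whenever its value is unchanged by discarding the boundary cases.
\end{thm}

The next two corollaries involve no further probability. They show that \eqref{eq:Fe} and \eqref{eq:Fl} can fail only at a jump of the exponent. Raising the threshold is unfavorable to the error probability, and lowering it is unfavorable to the list size. To lower a threshold that may be infinite, we also enlarge its domain. Fix a continuous extension $H:\cQ\to\mathbb{R}$ of the restriction of $h$ to $\cG$, which exists by Tietze's theorem, and for $t\ge0$ let
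\[
h_t(Q)\dfn\begin{cases}H(Q)-t,&\dist(Q,\cG)\le t,\\ +\infty,&\text{otherwise.}\end{cases}
\]
Then $\phi_{h_t}\in\Psi$, and $h_t$ increases pointwise to $h_0=h$ as $t\downarrow0$. If $h$ is finite everywhere, $h_t$ is simply $h-t$.

\begin{cor}\label{cor:limit}
For every $R>0$ and every $\phi_h\in\Psi$,
\begin{equation}
F_e(R,h)=\lim_{t\downarrow0}E_e(R,h+t),\qquad F_l(R,h)=\lim_{t\downarrow0}E_l(R,h_t).
\end{equation}
Hence $E_e(R,h)=F_e(R,h)$ if and only if $E_e(R,h+t)$ is right-continuous at $t=0$, and $E_l(R,h)=F_l(R,h)$ if and only if $E_l(R,h_t)$ is right-continuous at $t=0$.
\end{cor}

In words, for every decoder in $\Psi$, the expressions of \cite{WM} are exactly the exponents obtained when near-ties are counted against the decoder. Exactness can also be checked from the expressions themselves.

\begin{cor}\label{cor:generic}
Fix $R>0$ and $\phi_h\in\Psi$. The equalities $E_e(R,h_t)=F_e(R,h_t)$ and $E_l(R,h_t)=F_l(R,h_t)$ hold at every $t>0$ at which their right-hand sides are continuous in $t$, and so for all but countably many $t>0$. If $h$ is finite everywhere, both expressions are exact for $h+T$, for all but countably many $T\in\mathbb{R}$.
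\end{cor}

The last statement applies to the output-only thresholds $g(Q_Y)+T$ of \cite{WM} when $g$ is finite and continuous, and to the scaled maximum likelihood thresholds $f+T$ when $W$ has no zeros.

\begin{rem}
The proof of Theorem \ref{thm:main} does not use the fact that $f$ is computed from the true channel. The theorem therefore also holds in the mismatched setting of \cite[Remark 5]{WM}.
\end{rem}

\section{Examples}\label{sec:examples}

Consider a binary symmetric channel with crossover probability $\epsilon\in(0,\frac12)$, a uniform $P_X$, and any $R>0$. With $\beta\dfn\log\frac{1-\epsilon}{\epsilon}$, we have $f(Q)=\log(1-\epsilon)-\beta\,Q(X\ne Y)$. Let $\alpha\in(0,1)$ be irrational.

First, the equality $E_e=F_e$ can fail. Take $h\equiv\log\epsilon$. Since $f\ge\log\epsilon$, every message is always listed, and $E_e=\infty$. However, the distribution $\tQ$ under which $Y\ne X$ surely satisfies the constraint in \eqref{eq:Fe} with equality. Pairing it with $Q=P_X\times\tQ_Y$ gives $F_e\le\log(1/\epsilon)$.

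Second, the equality $E_l=F_l$ can fail. Take the continuous threshold
\[
h(Q)=\log(1-\epsilon)-\beta\,\bigl|Q_Y(0)-\tfrac12\bigr|+|Q_Y(0)-\alpha|,
\]
which depends only on $Q_Y$. We have $Q(X\ne Y)\ge|Q_Y(0)-\frac12|$, and no type has $Q_Y(0)=\alpha$. So $f<h$ on all types, the list is always empty, and $E_l=\infty$. However, there is a $Q\in\cQ$ with $Q_Y(0)=\alpha$ and $Q(X\ne Y)=|\alpha-\frac12|$. The pair $(Q,Q)$ is feasible, so $F_l<\infty$.

Finally, when $\cG\ne\cQ$, a strict inequality in \eqref{eq:Fl} is not enough. Let $h=\log\epsilon-1$ on $\cG=\{Q:Q_Y(0)=\alpha\}$. Every pair with $Q_Y(0)=\alpha$ satisfies that inequality strictly. Yet $\cG$ contains no type, so the list is always empty, and it remains empty if a constant is added to $h$. This is why strict feasibility involves a neighborhood, and why $h_t$ enlarges $\cG$.

\appendices
\numberwithin{equation}{section}
\section{}\label{sec:proofs}

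\begin{IEEEproof}[Proof of Lemma \ref{lem:witness}]
By the definition of $\bV$, some $Q'$ with $I(Q')\le R$ blocks $Q$. Replace $Q'$ by $(1-\eta)Q'+\eta\,(P_X\times Q_Y)$ with a small $\eta>0$. It still blocks $Q$, by lower semicontinuity of $h$. Since $I$ is convex when both marginals are fixed, now $I(Q')\le(1-\eta)R<R$.

Next choose $Q'_n\to Q'$ with the same marginals as $Q_n$. To do so, start from $Q'$ and, keeping the input letter fixed, move mass from output letters with a surplus to those with a deficit. The mass moved tends to zero. For $n$-types, first round $Q'$ to a nearest $n$-type and then move mass in units of $1/n$. We have $I(Q'_n)\to I(Q')<R$ and
\[
\liminf h(Q'_n)\ge h(Q')>f(Q)\ge\limsup f(Q_n),
\]
which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By symmetry, let message $1$ be sent. We use the basic estimates of the method of types \cite[Chapter 2]{CK}. There are polynomially many $n$-types, and $\PP\{\hQ_1=\tQ\}\doteq e^{-nD(\tQ)}$. Given $\hQ_1=\tQ$, the types $\hQ_2,\ldots,\hQ_M$ are independent, and each equals a given $n$-type $Q$ with $Q_Y=\tQ_Y$ with probability $p(Q)\doteq e^{-nI(Q)}$. Here $p(Q)$ is the fraction of $\mathcal{T}_{P_X}$ having joint type $Q$ with any fixed output of type $Q_Y$.

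Take $N$ of the wrong codewords, where $N$ is $M-1$ or $M-2$. The conditional probability that none of them has type $Q$ is $(1-p(Q))^N$, and
\begin{equation}\label{eq:one}
1-\lambda\le(1-p(Q))^N\le e^{-\lambda},\qquad\lambda\dfn Np(Q)\doteq e^{n(R-I(Q))}.
\end{equation}

Since \eqref{eq:exponents} is a $\liminf$, an upper bound on an exponent needs only infinitely many $n$. A pair with rational entries is a pair of $n$-types for infinitely many $n$. Moreover, every pair is a limit of rational pairs with the same supports, because the pairs that vanish on prescribed entries form a rational polytope. The costs and the values of $f$ converge along such a sequence.

\emph{The error exponent.} An error occurs exactly when, for some pair of $n$-types with $h(Q)>f(\tQ)$, we have $\hQ_1=\tQ$ and some wrong codeword has type $Q$. By \eqref{eq:one}, the conditional probability of the latter event lies between $1-e^{-\lambda}\ge\frac12\min\{1,\lambda\}$ and $\min\{1,\lambda\}$. As there are polynomially many pairs of $n$-types,
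\begin{equation}\label{eq:Pe}
\overline{P_e}\doteq\max_{h(Q)>f(\tQ)}e^{-nJ_e(\tQ,Q)}.
\end{equation}
Here and in \eqref{eq:L}, the range consists of pairs of $n$-types, and an empty maximum is $0$. Thus $E_e$ is the infimum of $J_e$ over the rational pairs with $h(Q)>f(\tQ)$. This condition is open, by the semicontinuity of $h$ and $f$, so the infimum equals $F_e^\circ$. Clearly $F_e\le F_e^\circ$, and \eqref{eq:main-e} follows.

\emph{The list size exponent.} Let $\pi_n(Q)$ be the probability, given an output of type $Q_Y$, that none of $\hQ_3,\ldots,\hQ_M$ blocks $Q$. Since $\overline{L}$ is $M-1$ times the probability that message $2$ is listed,
\begin{equation}\label{eq:L}
\overline{L}=(M-1)\sum_{f(Q)\ge h(\tQ)}\PP\{\hQ_1=\tQ\}\,p(Q)\,\pi_n(Q)
\doteq\max_{f(Q)\ge h(\tQ)}\pi_n(Q)\,e^{-nJ_l(\tQ,Q)}.
\end{equation}

To prove $E_l\ge F_l$, we may assume $E_l<\infty$. Pass to a subsequence along which the $\liminf$ is attained and the maximizers $(\tQ_n,Q_n)$ in \eqref{eq:L} converge to a pair $(\tQ,Q)$. Semicontinuity gives $f(Q)\ge h(\tQ)$. If $f(Q)<\bV(Q_Y,R)$, then \eqref{eq:one}, applied to the single type $Q'_n$ of Lemma \ref{lem:witness}, gives $\pi_n(Q_n)\le\exp(-e^{n\delta/2})$ for large $n$. Since $J_l\ge-R$, this would force $E_l=\infty$. So $(\tQ,Q)$ is feasible, and $\pi_n\le1$ gives $E_l\ge J_l(\tQ,Q)\ge F_l$.

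To prove $E_l\le F_l^\circ$, take a strictly feasible pair $(\tQ,Q)$ and its open set $\cO$. The inclusion $\cK(\tQ,R)\subseteq\cO$ survives small changes of $\tQ$ and $R$, since otherwise points outside $\cO$ would accumulate at a point of $\cK(\tQ,R)$. After an arbitrarily small change in $J_l$, we may therefore assume that the pair is rational and that $h<f(Q)$ on $\cK(\tQ,R')$ for some $R'>R$. This pair appears in \eqref{eq:L} for infinitely many $n$, and every $Q'$ that blocks $Q$ has $I(Q')>R'$. By \eqref{eq:one} and the union bound over types, $1-\pi_n(Q)$ is at most a polynomial times $e^{-n(R'-R)}$. Hence $\pi_n(Q)\to1$ along these $n$, and $E_l\le J_l(\tQ,Q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:limit}]
Let $0\le s<t$. A pair that is feasible for $h_s$ is strictly feasible for $h_t$, with
\[
\cO=\bigl\{Q':\dist(Q',\cG)<t,\ H(Q')<f(Q)+\tfrac{s+t}{2}\bigr\}.
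\]
Therefore
\begin{equation}\label{eq:shift}
F_l^\circ(R,h_t)\le F_l(R,h_s).
\end{equation}
Also, $h(Q)\ge f(\tQ)$ implies $h(Q)+t>f(\tQ)$. Theorem \ref{thm:main} now gives
\[
F_e(R,h+t)\le E_e(R,h+t)\le F_e(R,h),\qquad F_l(R,h_t)\le E_l(R,h_t)\le F_l(R,h).
\]
It remains to show that in each chain the left side tends to the right side as $t\downarrow0$. Recall that the minima of a continuous function over decreasing compact sets tend to its minimum over their intersection.

For $F_e$, the pairs with $Q\notin\cG$ satisfy the constraint for every $t\ge0$. The pairs with $Q\in\cG$ and $h(Q)+t\ge f(\tQ)$ form compact sets, which decrease to the corresponding set for $t=0$.

For $F_l$, the set of pairs feasible for $h_t$ is compact: the constraint $f(Q)\ge h_t(\tQ)$ is closed by semicontinuity, and the constraint involving $\bV$ is closed by Lemma \ref{lem:witness} applied to $h_t$. Since $h_t\uparrow h$ pointwise, these sets decrease to the set of pairs feasible for $h$.
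\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:generic}]
Let $0\le s<t<u$. Since $h_t\ge h_u+(u-t)$, we have $F_e^\circ(R,h_t)\le F_e(R,h_u)$. Together with \eqref{eq:shift} and Theorem \ref{thm:main}, this gives
\[
F_e(R,h_t)\le E_e(R,h_t)\le F_e(R,h_u),\qquad F_l(R,h_t)\le E_l(R,h_t)\le F_l(R,h_s).
\]
At a point of continuity, let $u\downarrow t$ and $s\uparrow t$. Both $F_e(R,h_t)$ and $F_l(R,h_t)$ are monotone extended-real functions of $t$, so they have at most countably many discontinuities. If $h$ is finite everywhere, apply this to $h+k$ for each positive integer $k$.
\end{IEEEproof}

\end{document}
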